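\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcommand{\Spread}{\textsf{Spreading}}
\newcommand{\Pack}{\textsf{Pack}}
\newcommand{\Sat}{\textsf{Saturate}}

\title{The Cost of Batch Updates for Output-Stable Approximate Matching\\ in the Distributed Vertex Partition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly $k$ players can update a maximal matching without 3-augmenting paths, and hence a $\frac23$-approximate maximum matching. The $n$ vertices of an $m$-edge graph are partitioned among the players, and each link carries $O(\beta\log n)$ bits per round. Robinson and Zhu handle one edge update in $O(\lceil\frac{\sqrt m}{\beta k}\rceil)$ expected rounds without keeping any memory between updates. They handle a batch of $\ell$ insertions in $O(\lceil\frac{\ell\log n}{\sqrt{\beta k}}\rceil)$ rounds. We show how far these bounds can be improved. Call an algorithm \emph{output-stable} if it keeps its matching whenever an insertion leaves that matching valid.
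\begin{itemize}
\item An output-stable algorithm that keeps $s$ bits between updates needs $\Omega\bigl(\frac{\ell}{\beta k\log n}\sqrt{\frac{m}{\ell+s}}\bigr)$ rounds for a batch of $\ell$ deletions. This holds when $m(\ell+s)\le(n/k)^2$ and $\ell+s$ is at most a small constant fraction of $m$.
\item A memoryless, output-stable Las Vegas algorithm handles $\ell$ deletions in $O(\lceil\frac{\sqrt{m\ell}}{\beta k}\rceil\log n)$ rounds and $\ell$ insertions in $O(\lceil\frac{\ell}{\beta k}\rceil\log n)$ rounds, with high probability. In the above range, $\frac{\sqrt{m\ell}}{\beta k}$ is therefore the cost of deletions for such algorithms, up to logarithmic factors.
\item With no assumption on memory or stability, any constant-factor approximation needs $\Omega(\frac{\ell}{\beta k\log n})$ rounds for $\ell\le n/k$ insertions, once $k$ and $\ell$ exceed a constant.
\end{itemize}
\end{abstract}

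\section{Introduction}

Many graphs that arise in applications are too large for one machine, and they keep changing. Systems such as Pregel~\cite{pregel} spread the vertices over a cluster, each together with its incident edges. After a small change, one would like to repair the current solution with little communication and without storing large auxiliary structures.

Robinson and Zhu~\cite{RZ} studied this task for approximate maximum matching. Their algorithms keep the matching maximal and free of 3-augmenting paths. They process one insertion or deletion in $O(\lceil\sqrt m/(\beta k)\rceil)$ expected rounds, and $\ell$ insertions in $O(\lceil\ell\log n/\sqrt{\beta k}\rceil)$ rounds. They also show that maintaining this invariant under $\ell$ insertions takes $\Omega(\ell/(\beta k\log n))$ rounds.

We ask whether the $\sqrt m$ is necessary, what a batch of deletions costs, and which of the two bounds for insertions is the right one. We answer these questions up to logarithmic factors in a wide range of parameters. For deletions, the answer concerns a class of algorithms that includes the single-update algorithm of~\cite{RZ}.

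\subsection{The $k$-Clique Message Passing Model}

We use the model of~\cite{LRZ,RZ}. There are $2\le k\le n$ players $P_1,\dots,P_k$, connected pairwise. In each synchronous round, a player may send $O(\beta\log n)$ bits over each of its links, where $\beta\ge1$ is an integer. Local computation is free.

The vertices have IDs of $\Theta(\log n)$ bits. An adversary partitions them so that every player \emph{hosts} $O(\frac nk\log n)$ vertices. The input of a player consists of its vertices, their neighbors, and the hosts of these neighbors. Its output consists of all matched edges incident to its vertices. In particular, a matched edge is output by the hosts of both endpoints.

\subsection{Dynamic Updates}

The graph is initially empty. An update inserts or deletes a batch of edges, and the hosts of their endpoints learn of the change. The \emph{update time} is the number of rounds until all players have revised their outputs and halted; we count at least one round per update. ``With high probability'' means with probability at least $1-1/n$, for each update.

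\medskip\noindent\textbf{Approximate Maximum Matching.}
A matching is \emph{$\alpha$-approximate} if its size is at least $\alpha$ times the maximum. A vertex is \emph{free} if it is unmatched. A \emph{3-augmenting path} is a path $(x,v,w,y)$ in which $x$ and $y$ are free and the \emph{middle edge} $\{v,w\}$ is matched. We call a matching \emph{valid} if it is maximal and has no 3-augmenting path. Valid matchings are $\frac23$-approximate~\cite{HK}.

\medskip\noindent\textbf{Memory and Stability.}
An algorithm \emph{keeps $s$ bits} if the joint state that the players carry from one update to the next, apart from their inputs and outputs, ranges over a fixed set of at most $2^s$ values. Space is unlimited during an update. The algorithm is \emph{memoryless} if $s=0$.

An algorithm is \emph{output-stable} if it leaves the matching unchanged whenever an edge is inserted and the matching is still valid. Its response to deletions is not restricted. This notion comes from~\cite{RZold}, and the single-update algorithm of~\cite{RZ} is both memoryless and output-stable.

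\subsection{Contributions and Technical Challenges}

Our main result is a trade-off between memory and the time needed for deletions.

\begin{result}[informal; Theorem~\ref{thm:del}]\label{res:del}
Let $m(\ell+s)\le(n/k)^2$, and let $\ell+s$ be at most a small constant fraction of $m$. An output-stable algorithm that keeps $s$ bits and maintains a valid matching needs
\[
\Omega\Bigl(\frac{\ell}{\beta k\log n}\sqrt{\frac{m}{\ell+s}}\Bigr)
\]
rounds for a batch of $\ell$ deletions.
\end{result}

For $\ell=1$ and $s=0$, this says that the bound of~\cite{RZ} is within a factor $O(\log n)$ of the best possible for memoryless, output-stable algorithms when $m\le(n/k)^2$. The result also shows that a little memory does not help. For example, let $\beta k$ be polylogarithmic and $m\le n/k$. An output-stable algorithm with polylogarithmic update time must then keep $m/\mathrm{polylog}\,n$ bits, which is nearly enough to store the graph.

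The difficulty is that an algorithm does not have to decide whether a newly freed vertex lies on a 3-augmenting path. It may match that vertex and free another one, or rebuild the whole matching. We use disjoint blocks in which \emph{every} valid matching must drop an edge whose index is common to two hidden sets. A counting argument turns any fast update into a way of finding that index. To handle memory, we guess its content, run the algorithm from the same state on many different batches, and apply a strong direct product theorem.

For memoryless algorithms, the bound in Result~\ref{res:del} is $\sqrt{m\ell}/(\beta k\log n)$. This is smaller by a factor of about $\sqrt\ell$ than the cost of processing the deletions one at a time. The saving can be achieved.

\begin{result}[informal; Theorem~\ref{thm:alg}]\label{res:alg}
A memoryless, output-stable algorithm maintains a valid matching against an adaptive adversary. It takes $\widetilde O(\lceil\sqrt{m\ell}/(\beta k)\rceil)$ rounds for $\ell$ deletions and $\widetilde O(\lceil\ell/(\beta k)\rceil)$ rounds for $\ell$ insertions.
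\end{result}

The algorithm trades freed vertices for vertices of degree at most $\sqrt{m/\ell}$. A vertex that cannot be traded may have much larger degree. However, the \emph{union} of the neighborhoods of all such vertices has size $O(\sqrt{m\ell})$, and we only pay for this union.

For insertions, Result~\ref{res:alg} closes the $\sqrt{\beta k}$ gap in~\cite{RZ} without using any memory. The lower bound of~\cite{RZ} applies to valid matchings, so one might hope to gain by asking only for an approximation ratio. We rule this out.

\begin{result}[informal; Theorem~\ref{thm:ins}]
For every constant $\alpha>0$, maintaining an $\alpha$-approximate matching under batches of $\ell\le n/k$ insertions takes $\Omega(\ell/(\beta k\log n))$ rounds, once $k$ and $\ell$ exceed a constant. This holds regardless of memory and stability.
\end{result}

We do not know whether Result~\ref{res:del} holds without output-stability, since an algorithm could hide information in its choice of matching. The result does not apply to algorithms that promise only an approximation ratio. It is tight up to logarithmic factors for $s\le\ell$ and for $s$ close to $m$. We leave open the values of $s$ in between, and the exact cost of deletions when $\sqrt{m\ell}>n/k$.

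\subsection{Additional Related Work}

The closest work is an earlier version~\cite{RZold} of the paper of Robinson and Zhu. It states a bound of $\Omega(n/(\beta k^2\log n))$ for one deletion and memoryless, output-stable Las Vegas algorithms, using a graph with $\Theta(n^2)$ edges. That statement does not appear in~\cite{RZ}, and we do not rely on it. Our blocks are copies of its graph. We also owe to it the idea that a small change of the matching can be communicated, while a large one reveals information. The random sparse embedding, the treatment of errors, and the dependence on $\ell$ and $s$ are new. Guessing the memory and applying a direct product theorem is a known route to space trade-offs~\cite{KSW,Klauck}.

Li, Robinson and Zhu~\cite{LRZ} study maximal matching in this model. They observe that players with unlimited memory can store the graph and process any batch in $O(\lceil\ell/(\beta k)\rceil)$ rounds. Some limit on memory is thus necessary in Result~\ref{res:del}.

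Neiman and Solomon~\cite{NS} maintain a valid matching sequentially in $O(\sqrt m)$ time per update, and they introduced the exchange of a free vertex for one of low degree. There are versions of their approach for the MPC model~\cite{ILMP} and for CONGEST~\cite{ALS}, both for single updates. Conditional lower bounds are known in the sequential setting for excluding longer augmenting paths~\cite{AV} and for lazy or eager algorithms~\cite{KN}. Huang et al.~\cite{HRVZ} prove communication lower bounds for approximate matching when the edges, rather than the vertices, are partitioned.

Our packing routine follows Lotker, Patt-Shamir and Pettie~\cite{LPP} in running Luby's algorithm on a conflict graph of paths that is never built explicitly. In Section~\ref{sec:ins} we condition on a few random coordinates, as in correlation rounding~\cite{RT}.

\section{Preliminaries}

A \emph{token} is a string of $O(\log n)$ bits. To \emph{broadcast} tokens, we use the following primitive, adding dummy tokens if there are too few.

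\begin{lemma}[Algorithm \Spread~\cite{LRZ}]
Any $N$ tokens, wherever they are located, can be delivered to all players deterministically in $O(\lceil N/(\beta k)\rceil)$ rounds.
\end{lemma}

\begin{lemma}[\cite{Luby}, in the form of~\cite{MRSZ}]\label{lem:luby}
Order the vertices of a graph uniformly at random. Delete every vertex that precedes all its neighbors, together with these neighbors. In expectation, this deletes at least half of the edges.
\end{lemma}

In the problem $\mathsf{DISJ}_r^q$, Alice has sets $X_1,\dots,X_q\subseteq[r]$ and Bob has sets $Y_1,\dots,Y_q\subseteq[r]$. They must determine, for every $j$, whether $X_j\cap Y_j=\emptyset$.

\begin{lemma}[Klauck~{\cite[Theorem 3]{Klauck}}]\label{lem:klauck}
There are constants $a,\delta\in(0,1]$ such that every public-coin protocol for $\mathsf{DISJ}_r^q$ that communicates at most $\delta qr$ bits has worst-case success probability at most $2^{-aq}$.
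\end{lemma}

Logarithms are to base 2. We write $\mathrm{KL}(\mu\|\nu)$ for relative entropy. We use its chain rule, the data processing inequality, and Pinsker's inequality, by which the total variation distance is at most $\sqrt{\mathrm{KL}(\mu\|\nu)}$; see~\cite{CT}.

In the lower bounds, the players may share a random string that persists across updates and does not count as memory. We let $b=O(\beta k\log n)$ be the length of a fixed-length encoding of everything that one player sends and receives in a round, together with two halting flags.

\section{A Fully Dynamic Algorithm for Batches of Updates}

\begin{theorem}\label{thm:alg}
There is a memoryless, output-stable algorithm that always maintains a valid matching. Suppose that a batch of $\ell_-$ deletions and $\ell_+$ insertions is applied to a graph with $m$ edges, and let $\ell=\ell_-+\ell_+$. In expectation and with high probability, the update time is
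\[
O\Bigl(\Bigl\lceil\frac{\sqrt{m\ell_-}+\ell_+}{\beta k}\Bigr\rceil\cdot\min\{\ell,\log n\}\Bigr).
\]
This holds against an adaptive adversary.
\end{theorem}

For $\ell=1$, the proof gives the bound of~\cite{RZ} in the worst case rather than in expectation.

\subsection{Packing Short Alternating Paths}

Our subroutine receives a list of \emph{anchors} that all players know. Each anchor has a family of paths, defined with respect to the current matching $M$. There are three kinds.
\begin{itemize}
\item[(K1)] The anchor is a free vertex $u$. Its paths are the edges $(u,x)$, where $x$ is free and belongs to a target set that all players know.
\item[(K2)] The anchor is a free vertex $u$. Its paths are the paths $(u,v,w)$ with $\{v,w\}\in M$, where $w$ lies outside a set that all players know.
\item[(K3)] The anchor is an edge of $M$. Its paths are the 3-augmenting paths with this middle edge.
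\end{itemize}
To \emph{flip} a path is to exchange its matched and unmatched edges.

\begin{lemma}\label{lem:pack}
Given $N$ anchors of one kind, a procedure $\Pack$ selects a maximal vertex-disjoint set of their paths, makes it known to all players, and flips these paths. It proceeds in iterations of $O(\lceil N/(\beta k)\rceil)$ rounds. The number of iterations is at most one more than the number of selected paths. It is also $O(\log n)$ in expectation and with probability $1-n^{-2}$.
\end{lemma}

\begin{proof}
A path is \emph{live} if it is disjoint from all paths selected so far. A path that belongs to two anchors is treated as two paths. We assign a \emph{coordinator} to each anchor in round-robin order. An iteration has three steps.

First, each player sends $O(1)$ counts per anchor to the coordinator. For (K1), it counts the live paths whose vertex $x$ it hosts. For (K2), it counts those whose vertex $v$ it hosts. For (K3), with anchor $\{v,w\}$, it counts its free vertices that are on no selected path, in three classes: adjacent only to $v$, only to $w$, or to both. The player has all the information needed for these counts. The coordinator can now enumerate the live paths of its anchor without knowing their IDs. It names a path by a player and a rank for (K1) and (K2), and by two distinct triples (player, class, rank) for (K3).

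Second, the coordinator draws an independent uniform priority from $[n^{10}]$ for each live path. It picks a path of smallest priority and asks the one or two players concerned for the IDs. This path is the \emph{proposal} of the anchor.

Third, all proposals are broadcast with their priorities. A proposal is selected if it precedes every other proposal that it intersects, where ties are broken by the order of the anchors. Every player computes the selected paths locally. When there are no proposals, the procedure flips all selected paths and stops.

The first two steps send $O(\lceil N/k\rceil)$ tokens over each link, and the third broadcasts $O(N)$ tokens. This gives the cost of an iteration. The selected paths are disjoint, and in the end no path is live. Every iteration but the last selects at least the first proposal in the order.

For the logarithmic bound, consider the graph whose vertices are the live paths, with two of them adjacent if they intersect. It has at most $n^4$ vertices, so with probability at least $1-n^{-2}$ all priorities are distinct. In that case, a path that precedes all its neighbors is proposed, because paths with the same anchor intersect. It is then also selected. By Lemma~\ref{lem:luby}, an iteration multiplies the expected number of edges by at most $\frac34$. The expected number left after $t$ iterations is thus at most $n^8(3/4)^t$. Once no edges are left, one more iteration selects all live paths.
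\end{proof}

The next lemma is a case of the argument of Hopcroft and Karp~\cite{HK}.

\begin{lemma}\label{lem:clean}
Let $M$ be maximal, and let $Z\subseteq M$ contain the middle edge of every 3-augmenting path. Then $\Pack$ with the anchors $Z$ of kind (K3) produces a valid matching.
\end{lemma}

\begin{proof}
No vertex becomes free, so the matching remains maximal. Each newly matched edge has an endpoint that was free in $M$. This endpoint has no free neighbor, so the edge is not the middle edge of a 3-augmenting path. A 3-augmenting path whose middle edge belongs to $M$ would already be 3-augmenting for $M$ and would be disjoint from all selected paths. This contradicts the maximality of the packing.
\end{proof}

We say that a set $D$ of free vertices \emph{covers} $M$ if every augmenting path of length 1 or 3 has an endpoint in $D$. For a set $D$ known to all players, the procedure $\Sat(D)$ calls $\Pack$ twice with kind (K1). The first call has anchors $D$ and targets outside $D$. The second has the remaining free vertices of $D$ as both anchors and targets.

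\begin{lemma}\label{lem:sat}
If $D$ covers $M$, then the matching after $\Sat(D)$ is maximal, and it is covered by the vertices of $D$ that are still free.
\end{lemma}

\begin{proof}
Every edge between free vertices has an endpoint in $D$, so the two calls leave no such edge. Suppose that afterwards there is a 3-augmenting path $(x,v,w,y)$ with $x,y\notin D$. Both $x$ and $y$ were free throughout. We have $\{v,w\}\notin M$, because $D$ covers $M$.

If the first call matched $\{v,w\}$, then one of its endpoints, say $v$, is outside $D$. So $(x,v)$ was an augmenting path for $M$ with no endpoint in $D$, a contradiction. If the second call matched $\{v,w\}$, then $v\in D$ and $x\notin D$ were adjacent and free after the first call. This contradicts the maximality of the first packing.
\end{proof}

\subsection{Description and Analysis of the Algorithm}

Let $M$ be the valid matching before the update. The players learn $m$, $\ell_-$ and $\ell_+$ in $O(1)$ rounds by exchanging local counts. Phases 1--3 handle the deletions and are skipped if $\ell_-=0$. They ignore the inserted edges, so degrees and neighborhoods refer to the graph after the deletions alone. Write $\lambda=\ell_-$, and note that $\lambda\le\sqrt{m\lambda}$.

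\subsection*{Phase 1}

The players remove the deleted edges from $M$ and broadcast the set $D_0$ of vertices that this frees. We have $|D_0|\le2\lambda$. The set $D_0$ covers the remaining matching, since an augmenting path of length 1 or 3 with no endpoint in $D_0$ would have been augmenting for $M$. The players run $\Sat(D_0)$. By Lemma~\ref{lem:sat}, they obtain a maximal matching $M_1$ covered by a set $D_1\subseteq D_0$.

\subsection*{Phase 2}

Call a vertex \emph{heavy} if its degree exceeds $\sqrt{m/\lambda}$, and \emph{light} otherwise. There are at most $2\sqrt{m\lambda}$ heavy vertices, and the players broadcast them. They then run $\Pack$ with the anchors $D_1$ of kind (K2), requiring $w$ to be light. Flipping $(u,v,w)$ matches $u$ and frees $w$. Let $M_2$ be the resulting matching. Let $D_2$ arise from $D_1$ by replacing $u$ with $w$ for every selected path.

\begin{lemma}\label{lem:swap}
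The set $D_2$ covers $M_2$. It has at most $2\lambda$ vertices, and its neighborhood satisfies $|N(D_2)|\le8\sqrt{m\lambda}$.
\end{lemma}

\begin{proof}
Clearly $|D_2|=|D_1|\le2\lambda$. The set $F$ of free vertices outside $D_2$ is also the set of vertices outside $D_1$ that were free in $M_1$. As $M_1$ is maximal, no edge joins two vertices of $F$. Consider a 3-augmenting path for $M_2$ with both endpoints in $F$. Its middle edge is not in $M_1$, because $D_1$ covers $M_1$. So the middle edge contains a vertex $u\in D_1$. Then $u$ is adjacent to $F$, which contradicts the maximality of $M_1$. Hence $D_2$ covers $M_2$.

The vertices of $D_2\setminus D_1$ are light, so together they have at most $2\lambda\sqrt{m/\lambda}=2\sqrt{m\lambda}$ neighbors. Now let $v$ be a neighbor of some $u\in D_2\cap D_1$. Since $M_1$ is maximal, it contains an edge $\{v,w\}$. Since the packing is maximal and does not use $u$, either $w$ is heavy or $\{v,w\}$ lies on a selected path. Over all choices of $u$, the first case accounts for at most $2\sqrt{m\lambda}$ vertices $v$, and the second for at most $4\lambda$.
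\end{proof}

\subsection*{Phase 3}

The players run $\Sat(D_2)$ and obtain a maximal matching $M_3$ covered by a set $D_3\subseteq D_2$. Let $Z$ be the set of edges of $M_3$ with an endpoint in $N(D_3)$. It contains the middle edge of every 3-augmenting path, and $|Z|\le8\sqrt{m\lambda}$ by Lemma~\ref{lem:swap}. All players know $D_3$, so each recognizes which of its vertices lie in $N(D_3)$. They broadcast $Z$ and apply Lemma~\ref{lem:clean}. The matching is now valid for the graph without the inserted edges.

\subsection*{Phase 4}

The players broadcast the inserted edges, and whether each of their endpoints is free. Every edge between two free vertices is an inserted edge. So all players can compute the same greedy extension to a maximal matching, without further communication.

Let $Z$ be the set of matched edges that contain an endpoint of an inserted edge; then $|Z|\le2\ell_+$. A 3-augmenting path with its middle edge outside $Z$ would use no inserted edge, so it would have been 3-augmenting before this phase. Thus $Z$ satisfies the hypothesis of Lemma~\ref{lem:clean}. The players broadcast $Z$ and apply that lemma.

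\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We have shown that the final matching is valid. There are $O(1)$ calls to $\Spread$ and $\Pack$, each with $O(\sqrt{m\ell_-}+\ell_+)$ tokens or anchors. Every call to $\Pack$ selects at most $2\ell$ paths, since each path contains a vertex of some $D_i$ or an anchor of Phase~4. Lemma~\ref{lem:pack} now gives the update time.

The analysis holds for every graph, valid matching and batch, and each update uses fresh random bits. So the adversary may be adaptive. Nothing is stored between updates. If a batch of insertions leaves the matching valid, then Phase~4 changes nothing.
\end{proof}

The algorithm changes $O(\ell)$ matched edges per batch. If $O(m\log n)$ bits of memory are allowed, one player can store the graph, run the algorithm locally, and broadcast the changes. This takes $O(\lceil\ell/(\beta k)\rceil)$ rounds, which shows that the next theorem is also nearly tight at the large-memory end.

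\section{The Lower Bound under Edge Deletions}

\begin{theorem}\label{thm:del}
There is a constant $C$ for which the following holds. Let $k\ge2$, $\ell\ge1$ and $s\ge0$ be integers with $\min\{m,n/k\}\ge C(\ell+s)$. Consider an output-stable algorithm that keeps $s$ bits and, with high probability, maintains a valid matching on graphs with $n$ vertices and at most $m$ edges. Suppose that it processes each batch of $\ell$ deletions in $T$ rounds, in expectation or with high probability. Then
\[
T=\Omega\Bigl(\frac{\ell}{\beta k\log n}\cdot\min\Bigl\{\sqrt{\frac{m}{\ell+s}},\ \frac{n}{k(\ell+s)}\Bigr\}\Bigr).
\]
In particular, $T=\Omega\bigl(\min\{\sqrt{m\ell},\,n/k\}/(\beta k\log n)\bigr)$ if $s\le\ell$. The bound holds on bipartite graphs, for a fixed balanced partition and update sequences that are chosen in advance.
\end{theorem}

\subsection{The Blocks}

Let $S_1,S_2\subseteq[d]=\{1,\dots,d\}$. For a side $\sigma\in\{1,2\}$, write $\bar\sigma$ for the other side. The \emph{block} $H(S_1,S_2)$, adapted from~\cite{RZold}, has vertices $u_i^\sigma,v_i^\sigma,x_i^\sigma$ for $0\le i\le d$. Player $P_\sigma$ hosts the vertices of side $\sigma$. There are two types of edges.
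\begin{itemize}
\item The \emph{cross edges of index $i$} are $\{u_i^1,v_i^2\}$ and $\{u_i^2,v_i^1\}$, for $0\le i\le d$.
\item For each side $\sigma$ and each $i\in S_\sigma$, the \emph{local edges} are $\{u_i^\sigma,x_i^\sigma\}$ and $\{v_i^\sigma,u_h^\sigma\}$ for all $0\le h\le d$.
\end{itemize}
The input of $P_\sigma$ depends only on $S_\sigma$. The block is bipartite, with the $u$-vertices forming one part. The cross edges match all of this part, so they form a maximum matching.

The \emph{trigger} of the block is the cross edge $e=\{u_0^1,v_0^2\}$. For a matching $M$ of the block, let $U(M)$ be the set of indices $i\in[d]$ such that at least one cross edge of index $i$ is not in $M$. Every cross edge has an endpoint on each side. Hence $P_1$ and $P_2$ can each read $U(M)$ from their own output.

\begin{lemma}\label{lem:block}
Let $M$ be any valid matching of $H(S_1,S_2)-e$.
\begin{itemize}
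\item[(a)] $|U(M)|\le4(|S_1|+|S_2|)$.
\item[(b)] If $S_1\cap S_2\ne\emptyset$, then $U(M)\cap S_1\cap S_2\ne\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each local edge contains $v_i^\sigma$ or $x_i^\sigma$ for some $i\in S_\sigma$. So $M$ has at most $2(|S_1|+|S_2|)$ local edges, and these match at most $4(|S_1|+|S_2|)$ vertices. The cross edges are pairwise disjoint. By maximality, each cross edge other than $e$ that is not in $M$ contains one of these vertices.

(b) Let $I=S_1\cap S_2$, and assume that $M$ contains both cross edges of every index in $I$. Define
\[
W=\{u_h^\sigma:\sigma\in\{1,2\},\ 0\le h\le d,\ h\notin S_\sigma\},\qquad
W'=\{v_h^{\bar\sigma}:u_h^\sigma\in W\}.
\]
These sets have the same size. We claim that a vertex $u_h^\sigma\in W$ can only be matched to a vertex of $W'$. Its possible mates are $v_h^{\bar\sigma}\in W'$ and the vertices $v_i^\sigma$ with $i\in S_\sigma$. In the second case $i\notin I$, since otherwise $v_i^\sigma$ is matched by its cross edge. Thus $i\notin S_{\bar\sigma}$, which means that $v_i^\sigma\in W'$.

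The vertex $v_0^2\in W'$ is isolated once $e$ is deleted. Hence some $u_h^\sigma\in W$ is free. Take any $i\in I$. The vertex $x_i^{\bar\sigma}$ is free, because its only neighbor is matched by a cross edge. Therefore $(u_h^\sigma,v_i^\sigma,u_i^{\bar\sigma},x_i^{\bar\sigma})$ is a 3-augmenting path, contradicting the validity of $M$.
\end{proof}

\subsection{The Reduction}

\noindent\textbf{Parameters.}
Take $a$ and $\delta$ from Lemma~\ref{lem:klauck}. Fix a constant $\gamma\in(0,\frac12]$ with $\gamma(4\log(1/\gamma)+4)\le\delta$, and let $\kappa=\lceil100/\gamma\rceil$. Let $q$ be the smallest multiple of $\ell$ that is at least $(s+3)/a$. Then $s+3\le q\le4(\ell+s)/a$. Set
\[
r=\Bigl\lfloor\frac1\kappa\min\Bigl\{\sqrt{\frac mq},\frac{n}{4kq}\Bigr\}\Bigr\rfloor,\qquad
d=\kappa r,\qquad g=\frac q\ell,\qquad L=\lceil\gamma qr\rceil.
\]
We choose $C$ large enough that $r\ge2/\gamma$. It suffices to prove $T>\gamma\ell r/(10b)$. Assume the contrary, that is,
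\begin{equation}\label{eq:fast}
10\,gTb\le\gamma qr.
\end{equation}
We will derive a protocol for $\mathsf{DISJ}_r^q$ that violates Lemma~\ref{lem:klauck}.

\medskip\noindent\textbf{The graph.}
Fix an input $(X_j,Y_j)_{j\in[q]}$. Draw independent uniform injections $\pi_j\colon[r]\to[d]$, and put $A_j=\pi_j(X_j)$ and $B_j=\pi_j(Y_j)$. Let $G$ be the disjoint union of the blocks $H(A_j,B_j)$.

Each block has at most $2(d+1)+2r(d+2)\le d^2$ edges, so $G$ has at most $m$ edges. Players $P_1$ and $P_2$ each host $3(d+1)q\le n/k$ vertices of the blocks. We add isolated vertices so that there are $n$ in total and the partition is balanced. Let $M_0$ be the set of all cross edges, and split the blocks into $g$ groups of $\ell$.

\medskip\noindent\textbf{The experiment.}
Insert the cross edges one at a time, and then the local edges in a fixed order. Let $z$ be the memory content at the end. For each group, start from this same state and run the algorithm, with fresh private coins, on the batch that deletes the $\ell$ triggers of the group. Taken by itself, each of these $g$ \emph{runs} is the last update of an ordinary execution. Let $U_j$ be the set $U(\cdot)$ for block $j$ after the run of its group. We consider three events.
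\begin{itemize}
\item[$\mathcal E_1$:] The matching after the insertions is $M_0$, and every run outputs a valid matching.
\item[$\mathcal E_2$:] The runs take at most $10gT$ rounds in total.
\item[$\mathcal E_3$:] $\sum_j|U_j\cap(A_j\setminus B_j)|<L$.
\end{itemize}

\begin{lemma}\label{lem:good}
For every input, $\Pr[\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3]\ge\frac12$.
\end{lemma}

\begin{proof}
After the cross edges have been inserted, $M_0$ is the only valid matching. It remains maximum, and hence valid, while the local edges arrive. By output-stability, the algorithm keeps it. Since $g\le q\le n/800$, a union bound shows that $\mathcal E_1$ fails with probability at most $(g+1)/n\le\frac1{10}$. The event $\mathcal E_2$ fails with probability at most $\frac1{10}$. This follows from Markov's inequality if $T$ is an expectation, and from a union bound if $T$ holds with high probability.

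It remains to bound the probability that $\mathcal E_1$ and $\mathcal E_2$ hold while $\mathcal E_3$ fails. Condition on the shared random string, on the private coins of the runs, and on the restriction of each $\pi_j$ to $Y_j$. This fixes the inputs of $P_2,\dots,P_k$. Under $\mathcal E_1$, the tuple $(U_j)_j$ can be read from the outputs of $P_2$. It is therefore determined by $z$ and by the messages that $P_1$ sends in the runs.

Under $\mathcal E_2$, these messages take at most $\gamma qr$ bits, by~\eqref{eq:fast}. So the tuple belongs to a fixed family of at most $2^{s+\gamma qr+1}$ tuples. By Lemma~\ref{lem:block}(a), we may discard all tuples in which some set has more than $8r$ elements.

Fix one of the remaining tuples $(U_j')_j$. Reveal the images of the elements of the sets $X_j\setminus Y_j$ one at a time. Whatever happened before, the next image is uniform among at least $d-r$ positions. It lands in the corresponding set $U_j'$ with probability at most $8r/(d-r)\le8\gamma/99$. Hence at least $L$ images land in their sets with probability at most
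\[
\binom{qr}{L}\Bigl(\frac{8\gamma}{99}\Bigr)^L\le\Bigl(\frac{\mathrm e}{\gamma}\cdot\frac{8\gamma}{99}\Bigr)^L\le4^{-L}.
\]
A union bound over the family gives probability at most $2^{s+1-L}$. This is at most $2^{-5}$, because $L\ge\gamma qr\ge2q\ge2s+6$. The three failure probabilities add up to less than $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:del}]
Alice and Bob use public coins to draw the injections $\pi_j$, the shared random string of the algorithm, and a uniform guess $z'$ of the memory content. Alice knows the input of $P_1$ in $G$, and Bob knows the inputs of all other players. They do not simulate the insertions. Their protocol has two stages.

In Stage~1, they simulate the $g$ runs, each starting from the graph $G$, the matching $M_0$ and the memory $z'$. Alice simulates $P_1$, and Bob simulates the rest. A round costs $b$ bits. They abort if this stage would exceed $\gamma qr$ bits. Alice then reads the sets $U_j$ from the outputs of $P_1$.

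In Stage~2, Alice goes through the blocks in order. In block $j$, she sends the elements $y\in X_j$ with $\pi_j(y)\in U_j$ in increasing order. After each element, Bob answers whether $y\in Y_j$. At the first positive answer, she moves on to the next block. They abort if she would send more than $L+q$ elements. Finally, they declare that $X_j$ and $Y_j$ intersect exactly if block $j$ had a positive answer.

We first bound the communication. View element $y$ of block $j$ as the number $(j-1)r+y$. Alice then sends an increasing sequence in $[qr]$, and she encodes the gaps. With the Elias code, a gap $t$ takes at most $2\log t+1$ bits. Each element needs two more bits, a continuation flag and Bob's answer. By concavity, $h$ elements cost at most
\[
h\bigl(2\log(qr/h)+3\bigr)+1
\]
bits, and this expression increases with $h$ for $h\le qr$. Since $h\le L+q\le2\gamma qr$, Stage~2 costs at most $\gamma qr(4\log(1/\gamma)+3)$ bits. By the choice of $\gamma$, the whole protocol uses at most $\delta qr$ bits.

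Now couple the protocol with the experiment, using the same injections, shared string and private coins in the runs. The guess $z'$ is independent of the experiment. By Lemma~\ref{lem:good}, with probability at least $2^{-s-1}$ we have $z'=z$ and all of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ hold. In that case, Stage~1 reproduces the runs of the experiment, and it does not abort by~\eqref{eq:fast}. In Stage~2, Bob gives fewer than $L$ negative answers and at most $q$ positive ones, so this stage does not abort either.

A valid matching restricts to a valid matching of each block. By Lemma~\ref{lem:block}(b), every block with $X_j\cap Y_j\ne\emptyset$ has a positive answer, and clearly no other block does. On every input, the protocol is thus correct with probability at least $2^{-s-1}>2^{-aq}$. This contradicts Lemma~\ref{lem:klauck}.
\end{proof}

\section{The Lower Bound under Edge Insertions}\label{sec:ins}

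In this section, the algorithm may use any amount of memory and need not be output-stable. Its matching need not be maximal.

\begin{theorem}\label{thm:ins}
For every constant $\alpha\in(0,1]$ there is a constant $\ell_0$ for which the following holds. Let $k>\lceil11/\alpha\rceil$ and $\ell_0\le\ell\le n/k$. Consider an algorithm that, with high probability, maintains an $\alpha$-approximate matching under batches of at most $\ell$ insertions, where each matched edge is output by the hosts of both endpoints. If its update time is $T$, in expectation or with high probability, then $T=\Omega(\ell/(\beta k\log n))$. The hidden constant depends on $\alpha$.
\end{theorem}

Let $c=\lceil11/\alpha\rceil$ and $N=\lfloor\ell/10\rfloor$. Player $P_{c+1}$ hosts the \emph{centers} $v_1,\dots,v_N$. For $j\in[c]$, player $P_j$ hosts the \emph{leaves} $y_{j,1},\dots,y_{j,N}$. All other vertices stay isolated and balance the partition. The first batch contains each edge $\{y_{j,i},v_i\}$ independently with probability $1/c$. Denote this distribution by $\nu$.

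The host of a leaf does not know whether another leaf competes for the same center. We show that, with little communication, each center is in effect reserved for one player in advance. That player has an edge to it with probability only $1/c$.

\begin{lemma}\label{lem:disjoint}
There is $\varepsilon=\varepsilon(c)>0$ such that the following holds for all sufficiently large $N$. Let $(Z_{j,i})$ be a binary $c\times N$ matrix. Suppose that row $j$ is a function of the edges at the leaves of $P_j$, and that $Z_{j,i}=1$ only if $\{y_{j,i},v_i\}$ is present. Let $\mathcal E$ be an event on which each column has at most one 1 and the matrix has more than $5N/c$ ones. Then $\nu(\mathcal E)<2^{-\varepsilon N}$.
\end{lemma}

\begin{proof}
Let $\theta=1/(12c\ln(c+1))$, $\varepsilon=\theta/(16c^6)$ and $h=\lceil\theta N\rceil$. Assume that $\nu(\mathcal E)\ge2^{-\varepsilon N}$, and let $\mu$ be $\nu$ conditioned on $\mathcal E$. Then $\mathrm{KL}(\mu\|\nu)\le\varepsilon N$. Write $Z^i$ for column $i$, and $Z^S$ for the columns in a set $S$.

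Apply the chain rule to the first $h$ columns in a uniformly random order. By averaging, there is a set $S$ of fewer than $h$ columns such that
\[
\mathbb E_{i,\zeta}\ \mathrm{KL}\bigl(\mu(Z^i\mid Z^S=\zeta)\,\big\|\,\nu(Z^i\mid Z^S=\zeta)\bigr)\le\frac{\varepsilon N}{h}\le\frac1{16c^6}.
\]
Here $i$ is uniform outside $S$, and $\zeta$ is distributed as $Z^S$ under $\mu$. Let $\eta(i,\zeta)$ be the total variation distance between the two conditional distributions. By Pinsker's and Jensen's inequalities, $\mathbb E\,\eta\le1/(4c^3)$.

The rows are independent under $\nu$. They remain independent given $Z^S=\zeta$, because this event restricts each row separately. Under this conditional distribution, let $j(i,\zeta)$ be a row that is most likely to have a 1 in column $i$, and call it the \emph{favored} row. Let $\rho$ be the probability that some other row has a 1 in column $i$. The favored row has a 1 with probability at least $\rho/c$, so the column has two ones with probability at least $\rho^2/c$.

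Under $\mu$, a column never has two ones. Hence $\rho\le\sqrt{c\eta}$. Under $\mu$ and given $\zeta$, column $i$ thus has a 1 outside its favored row with probability at most $\eta+\sqrt{c\eta}\le2\sqrt{c\eta}$. By Jensen's inequality, the expected number of such ones in the columns outside $S$ is at most $2N\sqrt{c\,\mathbb E\eta}\le N/c$.

Next we count the ones in favored rows. For a fixed $\zeta$, consider the potential edges $\{y_{j(i,\zeta),i},v_i\}$ with $i\notin S$. By a Chernoff bound, more than $2N/c$ of them are present with probability at most $\mathrm e^{-N/(3c)}$ under $\nu$. At most $(c+1)^h$ values of $\zeta$ occur under $\mu$. So under $\mu$, the probability that this happens for any of these values is at most
\[
2^{\varepsilon N}(c+1)^h\,\mathrm e^{-N/(3c)}\le(c+1)\,\mathrm e^{-N/(6c)}\le\frac1c,
\]
for large $N$. The expected number of ones in favored rows is therefore at most $3N/c$.

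Finally, the columns in $S$ contain at most $|S|\le\theta N\le N/c$ ones. In total, the expected number of ones under $\mu$ is at most $5N/c$. This contradicts the definition of $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ins}]
The expected size of the batch is $N$, so it exceeds $\ell$ with probability at most $\frac1{10}$. Each center has an edge with probability at least $1-1/\mathrm e$, independently of the others. For large $\ell_0$, the maximum matching thus has at least $N/2$ edges with probability at least $\frac9{10}$. On any batch of size at most $\ell$, the algorithm is correct and halts within $10T$ rounds with probability at least $\frac8{10}$. Hence we can fix all coins of the algorithm so that, with probability at least $\frac12$ under $\nu$, it outputs a matching of at least $\alpha N/2>5N/c$ edges within $10T$ rounds.

The messages that $P_1,\dots,P_c$ receive in these rounds are described by at most $10cTb$ bits. So there is a fixed value of these messages that occurs together with success with probability at least $2^{-10cTb-1}$. Call this joint event $\mathcal E$.

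Let $Z_{j,i}=1$ if the edge $\{y_{j,i},v_i\}$ is present and $P_j$ would output it on its own input and the fixed messages. On $\mathcal E$, the ones of this matrix are exactly the matched edges. Lemma~\ref{lem:disjoint} therefore applies and gives $10cTb+1>\varepsilon N$. We conclude that $T=\Omega(\ell/(\beta k\log n))$.
\end{proof}

\end{document}
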